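\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerinformal}{Theorem}
\newenvironment{informal}[1]
  {\renewcommand\theinnerinformal{#1}\begin{innerinformal}[Informal]}
  {\end{innerinformal}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Orc}{\mathsf{O}_{\mathcal{U}}}
\newcommand{\Risk}{\mathrm{R}_{\mathcal{U}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

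\title{Robust Learning from Any PAC Learner and an Attack:\\
Logarithmic Overhead Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time reduction from adversarially robust learning to two black boxes: an arbitrary non-robust PAC learner, and an oracle that finds adversarial examples. The reduction needs no online learner, no list of perturbations and no bound on the capacity of the learner, and it also works in the agnostic setting. In the realizable setting, with $|\UU|$ perturbations per example, it costs $O(\log|\UU|)$ runs of the learner on fresh data. This refutes a claimed lower bound of $|\UU|$ on the number of attacks. Using a construction based on the CHSH game, we prove that the factor $\log|\UU|$ is necessary, both in the number of examples and in the number of attacks.
\end{abstract}

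\section{Introduction}

An adversary $\UU:\X\to2^{\X}$ may replace a test instance $x$ by any $z\in\UU(x)$. The goal of adversarially robust learning is to use clean i.i.d.\ examples from a distribution $\D$ to find a predictor $f$ whose \emph{robust risk}
\begin{equation}
\Risk(f;\D)=\Pr_{(x,y)\sim\D}\left[\exists z\in\UU(x):f(z)\neq y\right]
\end{equation}
is close to $\OPT$, the smallest robust risk in a target class $\CC$. The number of perturbations $|\UU|=\max_x|\UU(x)|$ is typically exponential in the input length. An efficient method can therefore depend on it only through $\log|\UU|$.

The standard approach in practice is adversarial training \citep{madry}. It has two components: an ordinary learning algorithm, and an attack that searches for misclassified perturbations. \citet{mhs20} proposed to treat both as black boxes, and to look for a wrapper around them that provably learns robustly. Their reduction to PAC learning needs a list of all perturbations, or a weighted sampler for them. When $\UU$ is available only through an attack, which they call a \emph{mistake oracle}, they need an \emph{online} learner. They asked whether an online learner is essential, and whether such reductions extend to the agnostic setting. Both are part of the following question:
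\begin{center}
\emph{Do an arbitrary PAC learner and an attack suffice for efficient robust learning, and at what cost?}
\end{center}
We show that they suffice, and we determine the cost in the realizable setting.

\paragraph{Related Work}
The reduction of \citet{mhs20} handles the realizable setting. It makes $O(\log^2|\UU|)$ calls to the learner $\A$, and its sample complexity depends on the primal and dual VC dimensions of the set of possible outputs of $\A$. They also show that $\Omega(\log|\UU|)$ calls to a learner of fixed accuracy are needed. In the agnostic setting, \citet{abms} build on \citet{fms} to obtain robust risk $2\OPT+\eps$ from an ERM oracle, again by enumerating the perturbations.

\citet{mhs21} study the mistake oracle in depth. They show that a number of attacks \emph{independent} of $|\UU|$ is achievable exactly for online learnable classes, and their algorithms are driven by online learners. This leaves the question above open, since an efficient PAC learner does not yield an efficient online learner if one-way functions exist \citep{blum}.

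The purely statistical question for binary classes is now settled. VC classes are robustly learnable \citep{mhs19}. A single robust ERM pays a factor $\log|\UU|$ in sample complexity \citep{akm}, and bagging robust ERMs attains the non-robust rates \citep{m26,hs26}. These algorithms assume an oracle that minimizes the empirical \emph{robust} risk over $\CC$.

\paragraph{Main Results}
In Section~\ref{sec:main} we analyze a variant of adversarial training. Before each attack, we add a random \emph{tilt} to the vote of the hypotheses trained so far.

\begin{informal}{\ref{thm:main}}
Given a mistake oracle, every PAC learner $\A$ can be turned into a robust learner in polynomial time. The reduction runs $\A$ on $O(\log|\UU|)$ fresh batches of data and attacks each example $O(\log\log|\UU|)$ times. If $\A$ is an agnostic learner, then $O(\eps^{-2}\log(|\UU|/\eps))$ runs give robust risk $\OPT+\eps$.
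\end{informal}

So an online learner is not essential, and the realizable number of calls to $\A$ matches the known lower bound. The theorem also refutes the claim in \citet[Section~4]{mhs20} that a reduction to PAC learning needs $|\UU|$ calls to the mistake oracle.

In view of the bagging results, one might expect that the factor $\log|\UU|$ in the number of examples can be removed. Our second result shows that it cannot.

\begin{informal}{\ref{thm:lower}}
For every efficient reduction there is a PAC learner with sample complexity $O(d/\eps)$ for which the reduction needs $\Omega(d\log|\UU|/\eps)$ examples, and as many attacks. This holds even if each attack reveals all of $\UU(x)$.
\end{informal}

The same construction gives a lower bound against \emph{all} algorithms in multiclass learning (Theorem~\ref{thm:multi}). Over arbitrary label sets, the worst-case ratio between robust and standard realizable sample complexity is therefore $\Theta(\log|\UU|)$. Finally, in Section~\ref{sec:vc} we combine our reduction with bagging. If the outputs of $\A$ lie in a binary class of VC dimension $d$, this achieves the optimal VC rates in polynomial time from the same two black boxes.

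\paragraph{Techniques}
Playing a no-regret adversary against a learner is the approach of \citet{fms}. Our adversary follows the perturbed leader \citep{kv}, which needs only optimization. This was used for robust optimization by \citet{bhkm}, and for non-convex games by \citet{agh}. We analyze it through isolation \citep{vv,mvv}. The related subset and superset queries were used for exact learning of circuits by \citet{bcgkt}. For the lower bound, we let $\log|\UU|$ players share the nonlocal boxes of \citet{pr}. Standard learning is then easy because no classical strategy always wins the CHSH game \citep{chsh}. Robust learning is hard because the boxes cannot be used to signal.

\section{Preliminaries}

Instances are $b$-bit strings, $\X\subseteq\{0,1\}^b$, and $\Y=\{\pm1\}$ unless stated otherwise. Each $\UU(x)$ is nonempty. We are given a number $u$ with $|\UU|\le u$ and $4\le u\le2^b$; one can always take $u=2^b$. Write $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$ and $\OPT=\min_{c\in\CC}\Risk(c;\D)$. The \emph{realizable} setting is the case $\OPT=0$.

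\begin{definition}[PAC Learner]
An algorithm $\A:(\X\times\Y)^*\to\Y^\X$ is an \emph{agnostic learner} for $\CC$ if, for every distribution $P$, given $m_\A(\eps,\delta)$ i.i.d.\ examples from $P$, it returns with probability at least $1-\delta$ a hypothesis $h$ with $\err_P(h)\le\min_{c\in\CC}\err_P(c)+\eps$. It is a \emph{PAC learner} if this holds whenever the minimum is zero.
\end{definition}

Learners may be improper and randomized. We write $\vc(\A)$ for the VC dimension of the set of all possible outputs of $\A$. It can be much larger than the sample complexity of $\A$.

\begin{definition}[Mistake Oracle, \citealp{mhs20}]
On a predictor $g$ and an example $(x,y)$, the oracle $\Orc$ returns some $z\in\UU(x)$ with $g(z)\ne y$, or reports that there is none. As in \citet{mhs21}, the choice of $z$ is an arbitrary fixed function of the query.
\end{definition}

\begin{definition}[Reduction Algorithm]
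A reduction is a randomized algorithm that receives i.i.d.\ examples from $\D$ and knows neither $\CC$ nor $\UU$. It can run $\A$ on any dataset, evaluate a returned hypothesis at any point, and call $\Orc$. Each of these black-box operations takes one step once its input is written. The predictors that it submits to $\Orc$ or outputs are programs, which may run $\A$ and evaluate hypotheses.
\end{definition}

For $F:\X\to[-1,1]$ and an example $e=(x,y)$, define
\[
\ell(F;e)=\max_{z\in\UU(x)}\frac{1-yF(z)}{2},\qquad L(F)=\E_{e\sim\D}\ell(F;e).
\]
The loss $\ell$ is convex in $F$, and it is the robust $0$-$1$ loss when $F$ is $\pm1$-valued. If $F$ is an average of hypotheses, then $\ell(F;e)$ is the largest fraction of them that a single perturbation fools.

\begin{definition}[Isolating Tilt]
A random function $\xi:\X\to\{0,\dots,J\}$ is an \emph{$\eta$-isolating tilt of range $J$} if, for every nonempty $V\subseteq\X$ with $|V|\le u$ and every $s:V\to\mathbb{Z}$, the function $s+\xi$ has a unique maximizer on $V$ with probability at least $1-\eta$.
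\end{definition}

\section{Learning with a Mistake Oracle and an Arbitrary PAC Learner}
\label{sec:main}

A mistake oracle may return the least informative of the misclassified perturbations. An online learner makes progress on such examples, but a PAC learner need not. Algorithm~1 takes this choice away from the oracle: its decisive query usually has only one valid answer.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: Tilted Adversarial Training}

\smallskip
\textbf{Input:} learner $\A$, oracle $\Orc$, batch size $n$, slack $\gamma\in(0,1)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Fix a $(\gamma/2)$-isolating tilt of range $J$, and set $T=\lceil2J/\gamma\rceil$.
\item For $t=1,\dots,T$: draw $n$ fresh examples. Replace each $(x,y)$ by $(z,y)$, where $z=\texttt{TiltedAttack}(x,y;h_1,\dots,h_{t-1})$. Let $h_t$ be the output of $\A$ on this batch.
\end{enumerate}
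\textbf{Output:} $F=\frac1T\sum_{t=1}^Th_t$.

\medskip
$\texttt{TiltedAttack}(x,y;h_1,\dots,h_{t-1})$:
\begin{enumerate}\setlength{\itemsep}{0pt}\setcounter{enumi}{2}
\item Draw a fresh tilt $\xi$, and let $s_{t-1}(z)=\sum_{i<t}\ind[h_i(z)\ne y]$.
\item Define $g_\theta(z)=-y$ if $s_{t-1}(z)+\xi(z)\ge\theta$, and $g_\theta(z)=y$ otherwise.
\item By binary search, find the largest $\theta\in\{0,\dots,T+J\}$ for which $\Orc(g_\theta,(x,y))$ returns a perturbation. Return that perturbation.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}
\label{thm:main}
For every adversary $\UU$, class $\CC$, distribution $\D$ and $\eps,\delta\in(0,1)$, a threshold of the vote computed by Algorithm~1 has robust risk at most $\OPT+\eps$ with probability at least $1-\delta$, at the following cost.
\begin{enumerate}
\item If $\OPT=0$ and $\A$ is any PAC learner for $\CC$: $T=O(\log u)$ calls to $\A$, and $m=T\cdot m_\A(\eps/4,\delta/T)$ examples.
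\item If $\A$ is any agnostic learner for $\CC$: $T=O(\eps^{-2}\log(u/\eps))$ calls to $\A$, and $m=T\cdot m_\A(\eps/4,\delta/(2T))+O(\eps^{-2}\log(2/\delta))$ examples.
\end{enumerate}
In both cases the reduction makes $O(m\log T)$ calls to $\Orc$ and runs in time $\mathrm{poly}(b,m,1/\eps)$.
\end{theorem}

The proof uses neither sample compression nor uniform convergence over the outputs of $\A$. The attack in round $t$ is fixed before the $t$-th batch is drawn, so $\A$ faces an ordinary i.i.d.\ learning problem. We will bound the robust risk by the ordinary test errors of $\A$ on these $T$ problems. We first need tilts of small range with short descriptions. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:tilt}
Let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an $\eta$-isolating tilt of range $O(\eta^{-1}\log(u/\eta))$ that can be sampled and evaluated in time $\mathrm{poly}(b,1/\eta)$.
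\item[(b)] The linear function $\xi(z)=\langle r,z\rangle$, with $r$ uniform in $\{0,\dots,\lceil b/\eta\rceil-1\}^b$, is an $\eta$-isolating tilt of range at most $b^2/\eta$.
\end{enumerate}
\end{lemma}

Next is the key inequality. Given $h_1,\dots,h_{t-1}$, let $\D_t$ be the distribution of $(z,y)$, where $(x,y)\sim\D$ and $z=\texttt{TiltedAttack}(x,y;h_1,\dots,h_{t-1})$.

\begin{lemma}
\label{lem:key}
For every sequence of hypotheses $h_1,\dots,h_T$, their average $F$ satisfies
\begin{equation}
\label{eq:key}
\E_{e\sim\D}\big(\ell(F;e)-\gamma\big)_+\le\frac1T\sum_{t=1}^T\err_{\D_t}(h_t).
\end{equation}
\end{lemma}

\begin{proof}
Fix $e=(x,y)$ and draw a single tilt $\xi$. Let $\Phi_t=\max_{z\in\UU(x)}(s_t(z)+\xi(z))$. Let $z_t$ be the output of $\texttt{TiltedAttack}(x,y;h_1,\dots,h_{t-1})$ when it uses this tilt. The oracle returns a perturbation for $g_\theta$ exactly when $\theta\le\Phi_{t-1}$. Hence $z_t$ maximizes $s_{t-1}+\xi$ on $\UU(x)$.

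We always have $\Phi_t\le\Phi_{t-1}+1$. Suppose that $z_t$ is the unique maximizer. Values are integers, so every other $z\in\UU(x)$ has $s_{t-1}(z)+\xi(z)\le\Phi_{t-1}-1$, and thus $s_t(z)+\xi(z)\le\Phi_{t-1}$. In this case $\Phi_t=\Phi_{t-1}+\ind[h_t(z_t)\ne y]$. Since $\xi\ge0$ and $\Phi_0\le J$,
\[
T\,\ell(F;e)\le\Phi_T\le J+\sum_{t=1}^T\ind[h_t(z_t)\ne y]+\sum_{t=1}^T\ind[z_t\text{ is not the unique maximizer}].
\]
The hypotheses are fixed, so each term of the last sum has expectation at most $\gamma/2$ over $\xi$. Also $J\le\gamma T/2$. Therefore
\[
\big(\ell(F;e)-\gamma\big)_+\le\frac1T\sum_{t=1}^T\Pr_\xi[h_t(z_t)\ne y].
\]
Averaging over $e\sim\D$ gives \eqref{eq:key}.
\end{proof}

In the agnostic setting a majority vote would lose a factor of two. Choosing the threshold avoids this, as in \citet{gnecco} and \citet{hs26}. We give the short proof in Appendix~\ref{app}.

\begin{lemma}
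\label{lem:round}
Let $F$ be the average of $K\ge2$ hypotheses. With $O(\eps^{-2}\log(2/\delta))$ fresh examples, and $O(\log K)$ calls to $\Orc$ for each, one can find a threshold $f$ of $F$ such that $\Risk(f;\D)\le L(F)+\eps$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the tilt of Lemma~\ref{lem:tilt}(a), so that $T=O(\gamma^{-2}\log(u/\gamma))$. Conditioned on the earlier rounds, the $t$-th batch is an i.i.d.\ sample from $\D_t$. The attack returns a point of $\UU(x)$, so $\err_{\D_t}(c)\le\Risk(c;\D)$ for every $c\in\CC$.

\textbf{Realizable Setting.} Take $\gamma=1/4$ and $n=m_\A(\eps/4,\delta/T)$. Each $\D_t$ is realizable by $\CC$. So with probability at least $1-\delta$ we have $\err_{\D_t}(h_t)\le\eps/4$ for all $t$. If the majority vote $f$ is not robust on $e$, then $\ell(F;e)\ge1/2$. Markov's inequality and \eqref{eq:key} give
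\begin{equation}
\label{eq:maj}
\Risk(f;\D)\le4\E_{e\sim\D}\big(\ell(F;e)-\tfrac14\big)_+\le\frac4T\sum_{t=1}^T\err_{\D_t}(h_t),
\end{equation}
which is at most $\eps$.

\textbf{Agnostic Setting.} Take $\gamma=\eps/4$ and $n=m_\A(\eps/4,\delta/(2T))$. With probability at least $1-\delta/2$ we have $\err_{\D_t}(h_t)\le\OPT+\eps/4$ for all $t$. Then $L(F)\le\OPT+\eps/2$ by \eqref{eq:key}. Apply Lemma~\ref{lem:round} with parameters $\eps/2$ and $\delta/2$.

In both settings each binary search makes $O(\log(T+J))=O(\log T)$ calls. Each query is described by at most $T$ hypotheses, a tilt and a threshold, which gives the bound on the running time.
\end{proof}

The first part of the theorem holds for any label set. In $g_\theta$, replace $-y$ by any label other than $y$. Read $\ell(F;e)$ as $\max_{z\in\UU(x)}s_T(z)/T$, and output the plurality vote. The proof is unchanged.

\paragraph{The Claimed Linear Lower Bound}
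\citet[Section~4]{mhs20} claim, with a proof sketch, that $|\UU|$ calls to $\Orc$ are needed even when $\A$ is an ERM over a class of VC dimension one. For such a learner and constant $\eps,\delta$, Theorem~\ref{thm:main} makes $O(\log u\,(\log\log u)^2)$ calls. The claim is therefore false for randomized reductions, such as the main algorithm of that paper. The sketch considers thresholds over a hidden ordering and asserts that each round moves the ERM threshold by at most one position. This step fails for tilted queries, which force the oracle to return a random point that is typically far from the threshold.

\paragraph{Demands on the Attack}
With the linear tilt of Lemma~\ref{lem:tilt}(b), the theorem holds with $T=O(b^2)$ and $T=O(b^2/\eps^2)$, respectively. Every query then has the form
\[
z\mapsto\sign\Big(\sum_{i}h_i(z)+\langle w,z\rangle+w_0\Big).
\]
So it is enough to be able to attack a vote of the learner's hypotheses plus a linear term. The attack also need not always succeed. Suppose that it always returns a point of $\UU(x)$, and that on each example and round it misses the maximum of $s_{t-1}+\xi$ with probability at most $1/8$. The proof of Lemma~\ref{lem:key} then gives \eqref{eq:key} with $\gamma+1/8$ in place of $\gamma$. The realizable guarantee follows with $\eps/8$ in place of $\eps/4$.

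\subsection{A Lower Bound on the Sample and Attack Complexity}

Say that $\A$ learns $\CC$ at \emph{rate $d$} if, for every $n$ and every distribution realizable by $\CC$, its expected error from $n$ examples is at most $d/(n+1)$. This is a PAC learner with $m_\A(\eps,\delta)\le d/(\eps\delta)$. Run Algorithm~1 with such a learner and $n=\lceil32d/\eps\rceil$. By \eqref{eq:maj} and Markov's inequality, it uses
\begin{equation}
\label{eq:upper}
O\Big(\frac{d\log u}{\eps}\Big)\text{ examples}\qquad\text{and}\qquad O\Big(\frac{d\log u\log\log u}{\eps}\Big)\text{ calls to }\Orc,
\end{equation}
and its robust risk exceeds $\eps$ with probability at most $1/8$. We now show that the first bound is optimal, and that the second is optimal up to the factor $\log\log u$.

Call a reduction \emph{$\tau$-bounded} if it passes at most $\tau$ instances to the black boxes, and each predictor it writes passes at most $\tau$ instances to them per evaluation. Its computation is otherwise unlimited. In the next theorem $\tau$ may be exponential in $b$.

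\begin{theorem}
\label{thm:lower}
Let $d\ge1$ and $u\ge4$ be integers, $\eps\le1/32$, and $\X=\{0,1\}^b$ with $2^b\ge16du^4\tau^2/\eps$. Let $\B$ be a $\tau$-bounded reduction that uses at most $m$ examples and at most $q$ calls to $\Orc$, where
\[
\min\{m,q\}\le\frac{d\lfloor\log_2u\rfloor}{256\,\eps}.
\]
Then there are an adversary with $|\UU|\le u$, a mistake oracle for it, a binary class $\CC$, a learner for $\CC$ at rate $d$, and a distribution with $\OPT=0$, for which the output of $\B$ has robust risk greater than $\eps$ with probability at least $1/7$. The same holds if each call to $\Orc$ on $x$ reveals all of $\UU(x)$.
\end{theorem}

Some restriction on the reduction is needed here, because an algorithm that knows a binary class can bag robust ERMs. With more labels, no restriction is needed.

\begin{theorem}
\label{thm:multi}
For all integers $d\ge1$ and $u\ge4$ there are a finite multiclass class $\CC$ that is learnable at rate $d$, and an adversary with $|\UU|\le u$, such that the following holds for every $\eps\le1/32$. Every algorithm that uses at most $d\lfloor\log_2u\rfloor/(16\eps)$ examples, even one that knows $\CC$ and $\UU$, has robust risk greater than $\eps$ with probability at least $1/7$ on some distribution with $\OPT=0$.
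\end{theorem}

\paragraph{Construction}
Let $M=\lfloor\log_2u\rfloor$. There are $k=dM$ \emph{players}, divided into $d$ teams of size $M$. A \emph{world} $\omega$ consists of a bit $\sigma_i$ for each player and a bit $a_{ij}$ for each ordered pair of distinct teammates, subject to
\begin{equation}
\label{eq:chsh}
a_{ij}\oplus a_{ji}=\sigma_i\sigma_j.
\end{equation}
Write $a_i=(a_{ij})_j\in\{0,1\}^{M-1}$. The \emph{view} of player $i$ is $v_i=(i,\sigma_i,a_i)$, and its label is $y_i=(-1)^{\sigma_i}$.

A \emph{strategy} of player $i$ is a triple $(i,\alpha^0,\alpha^1)$, where $\alpha^0,\alpha^1\in\{0,1\}^{M-1}$ are indexed by the teammates of $i$. It is \emph{live} in $\omega$ if $\alpha^{\sigma_i}=a_i$, and then $\omega$ gives it the label $y_i$. Let $Z_i$ be the set of live strategies of player $i$. It is determined by $v_i$ and has $2^{M-1}\le u-1$ elements. These sets will be the perturbations.

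\begin{lemma}
\label{lem:chsh}
The construction has the following properties.
\begin{enumerate}
\item[(a)] There is a learning rule $\A_0$, not depending on $\omega$, that makes at most $d$ leave-one-out errors on every sequence of strategies that are live in, and labeled by, a common world.
\item[(b)] For each player $i$ there is a strategy $z_i^*=z_i^*(\omega)\in Z_i$ such that, for a uniformly random world, $y_i$ is uniform conditioned on $z_i^*$ and $(v_j)_{j\ne i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call a set of strategies shattered if each of its labelings is given by some world in which all of its members are live. Two strategies of one player are not shattered, since they have the same label whenever both are live. Suppose that strategies $(i,\alpha^0,\alpha^1)$ and $(j,\beta^0,\beta^1)$ of distinct teammates are shattered. By \eqref{eq:chsh},
\[
\alpha^{s}_j\oplus\beta^{t}_i=st\qquad\text{for all }s,t\in\{0,1\}.
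\]
Adding these four equations modulo two gives $0=1$. So a shattered set contains at most one strategy from each team, and has size at most $d$.

Hence, on any finite set of strategies, the labelings by worlds in which all of them are live form a class of VC dimension at most $d$. The one-inclusion graph of such a class has an orientation with all out-degrees at most $d$. The associated predictor is symmetric and makes at most $d$ leave-one-out errors (\citealp{hlw}; see \citealp{ahhm} for partial classes). Let $\A_0$ be this predictor, and let it output $+1$ when no labeling is consistent with its input.

(b) Define $\omega'$ from $\omega$ by flipping $\sigma_i$ and replacing $a_{ij}$ by $a_{ij}\oplus\sigma_j$ for each teammate $j$ of $i$. Both sides of \eqref{eq:chsh} change by $\sigma_j$, so $\omega'$ is a world. The map $\omega\mapsto\omega'$ is an involution. It flips $y_i$ and preserves the views of all other players. Let $z_i^*(\omega)$ be the strategy with
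\[
\alpha^{\sigma_i(\omega)}=a_i(\omega),\qquad\alpha^{\sigma_i(\omega')}=a_i(\omega').
\]
It is live in $\omega$, and $z_i^*(\omega')=z_i^*(\omega)$. So the involution preserves everything we condition on and flips $y_i$.
\end{proof}

We prove the multiclass bound first, since it is simpler.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The instances are all strategies, all possible views, and a point $x_0$. The perturbations of a view $v_i$ are $\{v_i\}\cup Z_i$, and $\UU(x)=\{x\}$ for every other point. The class has one concept $c_\omega$ for each world. It labels $x_0$ by $+1$, each view $(i,\sigma,a)$ by $(-1)^\sigma$, and each live strategy as above. It gives all other strategies a special label that names $\omega$, as in \citet{pab}.

Consider the learner that outputs $c_\omega$ if it sees the label naming $\omega$. Otherwise it uses $\A_0$ on strategies and the fixed labels elsewhere. On a realizable sequence of $n+1$ examples it makes at most $d$ leave-one-out errors if no special label occurs, and at most one if some special label occurs. By exchangeability it learns at rate $d$.

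Choose $\omega$ uniformly. Let $\D$ put mass $8\eps/k$ on each $(v_i,y_i)$ and the remaining mass on $(x_0,+1)$. Then $c_\omega$ has zero robust risk. The sequence of sampled players is independent of $\omega$, and with at most $k/(16\eps)$ examples it misses player $i$ with probability at least $1/2$. In that event the output errs on $z_i^*$ with probability at least $1/2$, by Lemma~\ref{lem:chsh}(b).

Let $W$ be the fraction of the $k$ views on which the output is not robust. Then $\E W\ge1/4$, and since $W\le1$ we get $\Pr[W>1/8]\ge1/7$. The robust risk is at least $8\eps W$. Some fixed world attains this probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We hide the construction behind random names. Let $N=\lfloor k/(16\eps)\rfloor$, so $N\ge2k$. The \emph{abstract points} are all strategies, together with $2N$ \emph{clean points} $x_l^y$ for $l\in[N]$ and $y\in\{\pm1\}$. Their number is $P=2N+k4^{M-1}\le du^3/\eps$. Choose independently and uniformly a world $\omega$, an injection $\pi$ from the players to $[N]$, and an injection $\nu$ from the abstract points to $\{0,1\}^b$. We call $\nu(x)$ the \emph{name} of $x$, and $x_{\pi(i)}^{y_i}$ the \emph{anchor} of player $i$.

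If $x$ is the anchor of $i$, set $\UU(\nu(x))=\{\nu(x)\}\cup\nu(Z_i)$. Set $\UU(w)=\{w\}$ for every other string. Let $\CC=\{c\}$, where $c$ labels $\nu(x_l^y)$ by $y$, labels $\nu(Z_i)$ by $y_i$, and labels every other string by $+1$. Let $\D$ be uniform on the $2N$ examples $(\nu(x_l^y),y)$. Then $\Risk(c;\D)=0$.

Given a dataset, the learner $\A$ keeps the examples whose instances name live strategies. It decodes them and passes them, with the labels supplied, to $\A_0$. Its hypothesis follows $\A_0$ on names of live strategies and equals $c$ elsewhere. By Lemma~\ref{lem:chsh}(a) it makes at most $d$ leave-one-out errors on any sequence labeled by $c$, so it learns at rate $d$.

Let $\Orc$ return the lexicographically first misclassified perturbation. It can be simulated by one \emph{list query}, which returns the set $\UU(x)$, followed by at most $u$ evaluations of the submitted predictor. We may therefore assume that $\B$ makes at most $q$ list queries. Training and one evaluation of the output together pass at most $Q=2u\tau^2$ strings to the black boxes. By truncation we may assume that these limits hold whatever the black boxes answer.

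\textbf{Analysis.} Fix a player $i$. The \emph{real run} trains $\B$ and evaluates its output at $\nu(z_i^*)$. Let $\mathcal K$ consist of the sampled clean points, the sets $Z_j$ for $j\ne i$, and $z_i^*$. The \emph{ideal run} uses the same sample and coins, with two changes. The black boxes treat every string outside $\nu(\mathcal K)$ as naming nothing, and the anchor of $i$ has only itself as a perturbation. The ideal run is determined by the following data $\mathcal I$:
\[
\text{the coins},\quad\text{the abstract sample},\quad(v_j,\pi(j))_{j\ne i},\quad z_i^*,\quad\nu|_{\mathcal K}.
\]
Here we use that $\A$ treats $z_i^*$ like any live strategy, without consulting its true label.

The coins, the abstract sample, $\omega$, $\pi$ and $\nu$ are independent, and $\mathcal K$ is determined by the first four items of $\mathcal I$. So the following statements hold conditioned on $\mathcal I$.
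\begin{itemize}
\item The label $y_i$ is uniform, by Lemma~\ref{lem:chsh}(b). The ideal prediction is thus wrong with probability $1/2$.
\item The index $\pi(i)$ is uniform on $N-k+1\ge k/(32\eps)$ values. The ideal run makes list queries on at most $\min\{m,q\}$ distinct sampled clean points. One of them is the anchor of $i$ with probability at most $32\eps\min\{m,q\}/k\le1/8$.
\item Each string outside $\nu(\mathcal K)$ is a name with probability at most $P/2^b$. The ideal run passes such a name to a black box with probability at most $QP/2^b\le1/8$.
\end{itemize}
If neither of the last two events occurs, the two runs agree, by induction on the queries. So the real output errs on $\nu(z_i^*)$ with probability at least $1/4$, in which case it is not robust on the anchor of $i$.

Let $W$ be the fraction of anchors on which the output is not robust. As before, $\E W\ge1/4$ and $\Pr[W>1/8]\ge1/7$. The anchors have total mass $k/(2N)\ge8\eps$, so $W>1/8$ implies robust risk greater than $\eps$. Some fixed choice of $(\omega,\pi,\nu)$ attains this probability.
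\end{proof}

\section{Learning with a Learner of Bounded VC Dimension}
\label{sec:vc}

By Theorem~\ref{thm:lower}, an efficient reduction can have sample complexity independent of $|\UU|$ only under some further assumption on $\A$. We return to binary labels and to the assumption of \citet{mhs20} that $\vc(\A)$ is bounded.

\begin{theorem}
\label{thm:vc}
Suppose that $\vc(\A)\le d$ for a known $d\ge1$, and that $m_\A(\eps,\delta)$ is polynomial in $b,d,1/\eps,1/\delta$. There is a reduction, using only $\A$ and $\Orc$ and running in time $\mathrm{poly}(b,d,1/\eps,\log(1/\delta))$, that achieves robust risk $\OPT+\eps$ with probability at least $1-\delta$ from:
\begin{enumerate}
\item $O((d+\log(1/\delta))/\eps)$ examples, if $\OPT=0$ and $\A$ is a PAC learner for $\CC$;
\item $O((d+\log(1/\delta))/\eps^2)$ examples, if $\A$ is an agnostic learner for $\CC$.
\end{enumerate}
\end{theorem}

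For a proper learner we can take $d=\vc(\CC)$, and these rates are optimal even without an adversary. The proof is in Appendix~\ref{app}. It runs Algorithm~1 on random halves of the sample and follows the binomial bagging analysis of \citet{hs26}; see also \citet{m26}. The point is that this analysis does not need a robust ERM. It is enough to have an average of hypotheses with small loss $\ell$, which Lemma~\ref{lem:key} provides.

\section{Discussion}

Once adversarial examples can be found, efficient PAC learning implies efficient robust learning. In the realizable setting the overhead is a factor $\log|\UU|$, and no efficient black-box method does better. Several questions remain.

\paragraph{Agnostic Overhead}
For an arbitrary agnostic learner we multiply the sample complexity by $O(\eps^{-2}\log(|\UU|/\eps))$. Our lower bounds are for the realizable setting, and we do not know whether the factor $\eps^{-2}$ is needed.

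\paragraph{Number of Attacks}
The binary search leaves a gap of $\log\log|\UU|$ between \eqref{eq:upper} and Theorem~\ref{thm:lower}. Is a constant number of attacks per example enough?

\paragraph{Weaker Attacks}
Our running times are relative to the mistake oracle, and exact attacks on ensembles are NP-hard in general. We tolerate an attack that fails on a small constant fraction of tilts. It would be useful to have a guarantee against computationally bounded adversaries when the training attack only finds local maxima.

\section*{Broader Impact}
This work is theoretical. It suggests that randomizing the objective of the attack may help adversarial training. The guarantees cover only the specified perturbations and rely on an accurate attack, so they do not certify systems trained with heuristic attacks.

\appendix
\section{Appendix}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
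(a) Choose an integer $a$ with $p=2^{-a}\in(\eta/6,\eta/3]$. Let $J=\lceil p^{-1}\ln(3u/\eta)\rceil$ and $k=\lceil6\ln(3u/\eta)\rceil$. Embed $\X$ in the field with $2^{\max\{b,aJ\}}$ elements, and let $g$ be a uniformly random polynomial of degree at most $k$ over it. Split the first $aJ$ bits of $g(z)$ into $J$ blocks of length $a$. Let $\xi(z)$ be the number of blocks before the first all-zero block, or $J$ if there is none. The values $\xi(z)$ are $(k+1)$-wise independent. Each is distributed as $\min\{G,J\}$, where $\Pr[G\ge j]=(1-p)^j$ for integers $j\ge0$.

Fix $V$ and $s$, and first consider independent copies $(G_z)_{z\in V}$ of $G$. For every integer $j$ we have $\Pr[G>j]\ge(1-p)\Pr[G\ge j]$. Conditioning on the other copies gives
\[
\Pr[z\text{ is the unique maximizer of }s+G]\ge(1-p)\Pr[z\text{ is a maximizer of }s+G].
\]
Summing over $z$ shows that the maximizer is unique with probability at least $1-p$. Truncation at $J$ changes some value with probability at most $ue^{-pJ}\le\eta/3$. So fully independent values $\min\{G_z,J\}$ give a unique maximizer with probability at least $1-2\eta/3$.

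We pass to limited independence as in \citet{eglnv}. If events $E_l$ with probabilities $p_l$ are $k$-wise independent, then
\begin{equation}
\label{eq:bonf}
\Pr[\text{no }E_l\text{ occurs}]\ge\prod_l(1-p_l)-e^{-k/6}.
\end{equation}
To see this, let $\mu=\sum_lp_l$. If $\mu\ge k/6$, the right side is at most zero. Otherwise, by the Bonferroni inequalities, both the probability and the product lie between the inclusion--exclusion sums truncated at orders $k-1$ and $k$. These sums differ by at most $\mu^k/k!\le(e/6)^k\le e^{-k/6}$.

Now condition on $\xi(z)=j$, and apply \eqref{eq:bonf} to the events $\{s(z')+\xi(z')\ge s(z)+j\}$ for $z'\in V\setminus\{z\}$. Averaging over $j$, the probability that $z$ is the unique maximizer is at least its value under full independence minus $e^{-k/6}$. Summing over $z$ loses at most $ue^{-k/6}\le\eta/3$.

(b) This is the argument of \citet{mvv}, with an offset $s$. If two maximizers differ in coordinate $i$, then
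\[
r_i=\max_{z\in V:z_i=0}\Big(s(z)+\sum_{j\ne i}r_jz_j\Big)-\max_{z\in V:z_i=1}\Big(s(z)+\sum_{j\ne i}r_jz_j\Big).
\]
The right side does not depend on $r_i$, so this has probability at most $\eta/b$. Take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For $j\in[K]$, let $f_j(z)=+1$ if at least $j$ of the hypotheses label $z$ by $+1$, and $f_j(z)=-1$ otherwise. Fix $e=(x,y)$ and let $s=K\ell(F;e)$. If $y=-1$, then $f_j$ fails to be robust on $e$ exactly when $j\le s$. If $y=+1$, it fails exactly when $j>K-s$. In both cases $s$ of the $K$ thresholds fail. Hence $\frac1K\sum_j\Risk(f_j;\D)=L(F)$, and some $f_j$ has robust risk at most $L(F)$.

The binary search of Step~5 with $\xi=0$ finds $s$, and so all $K$ robust losses on $e$, with $O(\log K)$ calls. Among examples with a given label, the failure sets of the $f_j$ are nested. The class of failure sets therefore has VC dimension at most two. By uniform convergence, the threshold with the smallest empirical robust risk on $O(\eps^{-2}\log(2/\delta))$ examples is within $\eps$ of the best with probability at least $1-\delta$.
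\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Let $\mathcal H$ be the set of possible outputs of $\A$. We use the standard chaining bound \citep[Section~8.3]{versh}: there is a universal constant $K_0$ such that, for all points $z_1,\dots,z_r$ and independent uniform signs $\rho_i$,
\begin{equation}
\label{eq:rad}
\E\max_{h\in\mathcal H}\sum_{i=1}^r\rho_ih(z_i)\le K_0\sqrt{dr}.
\end{equation}
Fix $c\in\CC$ with $\Risk(c;\D)=\OPT$, and draw examples $e_1,\dots,e_{2m}$. Let $\gamma=1/8$ in the realizable setting and $\gamma=\eps/4$ in the agnostic setting.

\textbf{Fitting a Bag.} For a nonempty sub-multiset $B$ of the sample, run Algorithm~1 on the uniform distribution over $B$ with $n=m_\A(\frac1{4m},\frac1{4m})$. For empty $B$, output $\A(\emptyset)$. Let $F_B$ be the expected output. It depends only on $B$ and lies in the convex hull of $\mathcal H$. In each round, the expected error of $h_t$ is at most $\frac1{2m}$ plus the empirical robust risk of $c$ on $B$; in the realizable setting the latter is zero. By \eqref{eq:key} and Jensen's inequality,
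\begin{equation}
\label{eq:bag}
\sum_{e\in B}\big(\ell(F_B;e)-\gamma\big)_+\le\sum_{e\in B}\ell(c;e)+1.
\end{equation}

\textbf{Leave-One-Out Bound.} For a multiset $S$, let $\bar F_S=\E F_B$, where $B$ keeps each element of $S$ independently with probability $1/2$. Take $S=(e_1,\dots,e_r)$ with $r\le2m$ and $e_i=(x_i,y_i)$, and define
\[
\lambda_i=\ell(\bar F_{S\setminus e_i};e_i),\qquad\kappa_i=\E[\ell(F_B;e_i)\mid i\in B].
\]
Let $z_i\in\UU(x_i)$ attain the maximum in $\lambda_i$; it does not depend on $B$. The quantity $(1-y_iF_B(z_i))/2$ has mean $\lambda_i$ given $i\notin B$, and mean at most $\kappa_i$ given $i\in B$. Put $\rho_i=+1$ if $i\in B$ and $\rho_i=-1$ otherwise. Then $\lambda_i-\kappa_i\le\E[\rho_iy_iF_B(z_i)]$. As $F_B$ is in the convex hull of $\mathcal H$, \eqref{eq:rad} gives $\sum_{i\in I}(\lambda_i-\kappa_i)\le K_0\sqrt{d|I|}$ for every $I\subseteq[r]$. By Jensen's inequality and \eqref{eq:bag},
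\[
\sum_{i=1}^r(\kappa_i-\gamma)_+\le2\E\sum_{i\in B}\big(\ell(F_B;e_i)-\gamma\big)_+\le\sum_{i=1}^r\ell(c;e_i)+2.
\]
Together these show that, for every $I\subseteq[r]$,
\begin{equation}
\label{eq:loo}
\sum_{i\in I}\lambda_i\le\gamma|I|+\sum_{i=1}^r\ell(c;e_i)+2+K_0\sqrt{d|I|}.
\end{equation}

\textbf{High Probability.} We average over prefixes, following \citet{acsz}. Let $G_t=\bar F_{(e_1,\dots,e_t)}$ and $G=\frac1m\sum_{t=m}^{2m-1}G_t$. Let $\mathcal F_t$ be generated by the multiset $\{e_1,\dots,e_t\}$ and by $e_{t+1},\dots,e_{2m}$. These $\sigma$-fields grow as $t$ decreases. The variable $\ell(G_t;e_{t+1})$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t+1}$, the example $e_{t+1}$ is a uniform element of the multiset of the first $t+1$ examples.

In the realizable setting, apply \eqref{eq:loo} to $I=\{i:\lambda_i>1/4\}$. This gives $|I|/8\le2+K_0\sqrt{d|I|}$, so $|I|\le K_1d$ for a universal $K_1$. Let $Y_t=(\ell(G_t;e_{t+1})-1/4)_+\in[0,1]$ and $\mu_t=\E[Y_t\mid e_1,\dots,e_t]$. Then $\E[Y_t\mid\mathcal F_{t+1}]\le K_1d/m$. Since $\exp(v)\le1+2v$ and $\exp(-v)\le1-v/2$ on $[0,1]$, conditioning backwards and forwards gives
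\[
\E\exp\Big(\sum_tY_t\Big)\le\exp(2K_1d),\qquad\E\exp\Big(\sum_t(\mu_t/2-Y_t)\Big)\le1.
\]
By Markov's inequality, $\sum_t\mu_t\le4K_1d+4\ln(4/\delta)$ with probability at least $1-\delta/2$. On this event, convexity gives
\[
\Pr_{e\sim\D}[\ell(G;e)>3/8]\le\frac8m\sum_t\mu_t\le\frac\eps2
\]
for a suitable $m=O((d+\log(1/\delta))/\eps)$.

In the agnostic setting, let $Y_t=\ell(G_t;e_{t+1})-\ell(c;e_{t+1})\in[-1,1]$. Applying \eqref{eq:loo} with $r=t+1$ and $I=[r]$ gives $\E[Y_t\mid\mathcal F_{t+1}]\le\eps/4+O(\sqrt{d/m})$. Also $\E[Y_t\mid e_1,\dots,e_t]=L(G_t)-\OPT$. Apply Azuma's inequality once in each direction and use convexity. With probability at least $1-\delta/2$,
\[
L(G)\le\OPT+\frac\eps4+O\Big(\sqrt{\frac{d+\log(1/\delta)}{m}}\Big)\le\OPT+\frac\eps2
\]
for a suitable $m=O((d+\log(1/\delta))/\eps^2)$.

\textbf{Sampling the Vote.} The function $G$ is the mean of a random hypothesis that can be drawn in polynomial time: choose $t$, choose a bag from the first $t$ examples, run Algorithm~1 on it, and return one of its hypotheses uniformly. Let $\hat G$ be the average of $K=\lceil\ln(64u/(\eps\delta))/(2\beta^2)\rceil$ independent draws, where $\beta$ is set below. Call $e$ \emph{exceptional} if $\ell(\hat G;e)\ge\ell(G;e)+\beta$. By Hoeffding's inequality and a union bound over $\UU(x)$, a fixed $e=(x,y)$ is exceptional with probability at most $2u\exp(-2K\beta^2)\le\eps\delta/32$. So with probability at least $1-\delta/4$ the exceptional examples have mass at most $\eps/8$.

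In the realizable setting, take $\beta=1/8$ and output $\sign(\hat G)$. It fails to be robust on $e$ only if $e$ is exceptional or $\ell(G;e)>3/8$. Its robust risk is therefore at most $\eps$. In the agnostic setting, take $\beta=\eps/8$, so that $L(\hat G)\le\OPT+3\eps/4$. Then apply Lemma~\ref{lem:round} with parameters $\eps/4$ and $\delta/4$. The quantities $K$, $T$ and $n$ are all polynomial in $b,d,1/\eps$ and $\log(1/\delta)$, and hence so is the running time.
\end{proof}

\end{document}
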